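\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cP}{\mathcal{P}}

\title{\bf Maximum likelihood weights for survival-incorporated quantiles can require a sample size exponential in parameters times visits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Survival-incorporated quantiles summarize a clinical outcome while ranking death below all of its values. Xiang et al.\ estimate them by inverse probability of treatment weighting. For a point treatment and a fixed distribution, they show that fitting a logistic propensity score gives no larger asymptotic variance than using the true one. We determine how large the sample must be for the fitted weights to be reliable. Consider correctly specified pooled logistic models with at most $p$ parameters, where $p\ge4$, with $K+1$ treatment visits, arbitrary bounded covariates, and propensity scores in $[\varepsilon,1-\varepsilon]$ for a fixed $\varepsilon\le1/4$. With untruncated maximum likelihood weights, the worst-case sample size for estimating the median to constant accuracy is $\exp\{\Theta(p(K+1))\}$ as $p(K+1)\to\infty$. With the true weights it is $\exp\{O(K+1)\}$. In our examples almost everyone survives, yet the estimated median is death. If the probability of stopping treatment may be of order $1/K$, four parameters and $O(\log N)$ visits produce this failure with probability at least $1/4$ in a sample of size $N$, although no true weight exceeds $8$. Larger samples do not restore the efficiency gain uniformly. For fixed $K$, large $p$ and all sufficiently large $N$, the worst-case rank error has exact order $\sqrt{p/N}$, compared with $O(N^{-1/2})$ for the true weights. Capping the fitted weights at a known positivity bound removes the exponential dependence on $p$.
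\end{abstract}

\section{Introduction}

\subsection{Background}

A clinical outcome is undefined for a participant who dies before it is measured. \citet{xiang} handle this by ranking death lowest and reporting quantiles of the resulting composite outcome. Their estimator uses inverse probability of treatment weighting (IPTW) \citep{rhb}, with a logistic model whose parameters are shared across visits. They prove consistency for point and time-varying treatments. For a point treatment they also prove that estimating the propensity score does not increase the asymptotic variance, as was known for means \citep{rrz,hir}. They require the covariates to have compact support, but impose no bound on their leverage.

These results hold the distribution fixed while the sample size $N$ grows. The closest finite-sample analysis is that of \citet{su}. For a point treatment with $p$ sub-Gaussian covariates and well-conditioned Fisher information, they show that the advantage of the estimated score holds when $N$ exceeds roughly $p^2$, and can fail below that size. \citet{yadlowsky} studies the bias of weighting when $p$ is proportional to $N$. For a saturated model of one covariate with $p$ categories, \citet{zeng} show that the worst-case bias vanishes exactly when $p/N\to0$. In each of these settings the critical sample size is polynomial in $p$.

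For sequential treatments, even the true weights can require a sample size exponential in the number of visits \citep{guo}. \citet{zhou} expand the mean square error of weighting by an estimated history-dependent treatment model. They assume that every candidate model, and hence the fitted one, has probabilities bounded away from zero. Logistic regression offers no such guarantee. Extreme fitted weights are a familiar practical problem \citep{cole}, especially under misspecification \citep{kang}.

\subsection{Motivating question}

Suppose that the logistic model is correct and that the true propensity scores are bounded away from zero and one. How many participants does the estimator of \citet{xiang} need?

With $p\ge4$ parameters, $K+1$ treatment visits and a fixed positivity constant $\varepsilon\le1/4$, we show that the worst-case answer is exponential in the product $p(K+1)$. The lower and upper bounds agree up to a constant in the exponent. For a point treatment, a constant times $\log N$ covariates can therefore destroy consistency. For a time-varying treatment, a pooled model with $p$ parameters can be as unstable as a model with $p$ separate parameters at every visit. We also show that, for fixed $K$ and large $p$, the estimated score can lose a factor of order $p$ in squared error at every sufficiently large $N$. To our knowledge, neither the exponential threshold nor this loss has been established before.

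The examples use two classical ideas. One is incidental-parameter bias \citep{neyman,nickell}. The other is that a single threshold can fit any sequence of labels when its inputs are chosen by bisection, as in online learning \citep{littlestone}. We use them to bias one coefficient so strongly that a participant with very high leverage cannot correct it. That participant then receives an exponentially large weight. The examples depend on $N$, so they do not contradict the fixed-distribution theorems of \citet{xiang}.

Section~\ref{s:setting} gives the setting, and Section~\ref{s:estimation} the estimators. Section~\ref{s:properties} states the results. Section~\ref{s:examples} constructs the examples, and Section~\ref{s:discussion} discusses their scope. The Appendix contains the proofs.

\section{Setting, definition, and assumptions}\label{s:setting}

\subsection{Setting and notation}

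We observe $N$ independent and identically distributed participants. At each visit $k=0,\dots,K$ at which participant $i$ is alive, covariates $L_{k,i}$ are recorded and then a treatment $A_{k,i}\in\{0,1\}$ is assigned. Let $M_i\le K$ be the last such visit. The clinical outcome is measured at visit $K+1$ in those still alive.

After an increasing transformation, we may take clinical outcomes to be nonnegative. The composite outcome $\tilde Y_i$ equals the clinical outcome for survivors and $-1$ for those who died. The regimen of interest is treatment at every visit. Write $F$ for the distribution function of the potential composite outcome under this regimen, and put $\sigma(z)=1/(1+e^{-z})$.

\subsection{Definition of the quantile and its error}

\begin{definition}
For $0<\tau<1$, the survival-incorporated $\tau$th quantile is $q_\tau=\inf\{y:F(y)\ge\tau\}$. The rank error of a value $q$ is
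\[
\err_\tau(q)=\max\{0,\ F(q-)-\tau,\ \tau-F(q)\}.
\]
\end{definition}

Rank error does not depend on the outcome scale or on the code for death. It equals $|F(q)-\tau|$ when $F$ is continuous at $q$.

\subsection{Assumptions}

\begin{assumption}[No unmeasured confounding and consistency]\label{a:1}
Given the observed history at a visit, treatment is independent of the potential future covariates, survival and outcome. Observed variables equal their potential versions under the treatments received.
\end{assumption}

\begin{assumption}[Positivity]\label{a:2}
At every visit at which participant $i$ is alive, the conditional probability $\pi_{k,i}$ of treatment given the history lies in $[\varepsilon,1-\varepsilon]$.
\end{assumption}

\begin{assumption}[Propensity score model]\label{a:3}
For some $\theta^*$, $\pi_{k,i}=\sigma(\theta^{*\top}X_{k,i})$. The feature vector $X_{k,i}$ is a specified bounded function of the history. It has at most $p$ coordinates, the first of which equals $1$.
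\end{assumption}

Let $\cP(p,K,\varepsilon)$ be the class of distributions, together with their features, that satisfy Assumptions~\ref{a:1}--\ref{a:3}. Throughout,
\[
T=p(K+1).
\]

\section{Estimation with true and fitted weights}\label{s:estimation}

Put $\xi_{k,i}=2A_{k,i}-1$. The partial log-likelihood and the weights are
\[
\ell(\theta)=\sum_{i=1}^N\sum_{k=0}^{M_i}\log\sigma(\xi_{k,i}\theta^\top X_{k,i}),
\qquad
w_i(\theta)=\prod_{k=0}^{M_i}\frac{A_{k,i}}{\sigma(\theta^\top X_{k,i})}.
\]
We call a participant \emph{adherent} if their weight is positive. Let $\hat\theta$ maximize $\ell$ without constraints. If there is no maximizer, let $\hat\theta$ be any point at which $\ell$ is within $1$ of its supremum. Write $w_i=w_i(\theta^*)$ and $\hat w_i=w_i(\hat\theta)$. The IPTW quantile estimator of \citet{xiang} is
\[
\hat q_\tau=\inf\Big\{y:\ \sum_i\hat w_i\one\{\tilde Y_i\le y\}\ge\tau\sum_i\hat w_i\Big\}.
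\]
Define $\tilde q_\tau$ in the same way from the true weights $w_i$, and $\hat q^{\rm cap}_\tau$ from the capped weights $\min\{\hat w_i,\varepsilon^{-(K+1)}\}$. If no one is adherent, each rank error is counted as $1$.

The true weights provide the benchmark. If $w_i\le w_{\max}$ almost surely, a standard calculation, included in Appendix~\ref{app:upper}, gives
\begin{equation}\label{e:true}
E\sup_\tau\err_\tau(\tilde q_\tau)\le8\sqrt{w_{\max}/N}.
\end{equation}
One may always take $w_{\max}=\varepsilon^{-(K+1)}$. This bound does not involve $p$.

\section{Worst-case properties of the estimated quantile}\label{s:properties}

Put $W=6(1-\varepsilon)^{-K}$. Call a distribution \emph{benign} at sample size $N$ if it has three properties:
\begin{enumerate}
\item The probability of death under the regimen is at most $2N^{-1/2}$.
\item The outcome of survivors under the regimen is uniform on $[0,1]$.
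\item Every true weight is at most $W$.
\end{enumerate}
For large $N$, such a distribution has a constant density close to $1$ around its median. Theorem~\ref{t:collapse} shows that the estimated median can nevertheless be death. Its proof is in Appendix~\ref{app:collapse}.

\begin{theorem}[Failure of the fitted weights]\label{t:collapse}
For each $\delta\in(0,1)$ there is $C=C(\delta)$ with the following property. Let $0<\varepsilon\le1/4$, $p\ge4$, $K\ge0$ and $N\ge C$, and suppose that
\[
T\ge C\log N.
\]
Then there is a benign distribution in $\cP(p,K,\varepsilon)$ under which, with probability at least $1/4$, the likelihood has a unique maximizer and
\[
\hat q_\tau=-1\quad\text{(death)}\qquad\text{for all }0<\tau\le1-1/N.
\]
If $p\ge C$, the probability is at least $1-\delta$.
\end{theorem}

The constant $C$ does not depend on $\varepsilon$. We may therefore take $p=4$, $K=\lceil C\log N\rceil$ and $\varepsilon=1/(4K)$. Then $W\le8$, so the true weights give error $O(N^{-1/2})$ by \eqref{e:true}. In this example the failure requires neither large true weights nor a growing number of parameters.

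Theorem~\ref{t:efficiency} applies however large the sample is. Its proof is in Appendix~\ref{app:efficiency}.

\begin{theorem}[Loss of efficiency]\label{t:efficiency}
For each $\delta\in(0,1)$ there are positive constants $c=c(\delta)$ and $C=C(\delta)$ with the following property. Let $0<\varepsilon\le1/4$, $p\ge4$, $K\ge0$, $T\ge CW$ and $N\ge T^4$. Then there is a benign distribution in $\cP(p,K,\varepsilon)$ under which, with probability at least $1/4$, the likelihood has a unique maximizer and
\[
\err_{1/2}(\hat q_{1/2})\ge c\sqrt{T/N}.
\]
If $p\ge C$, the probability is at least $1-\delta$.
\end{theorem}

Theorem~\ref{t:upper} gives the corresponding upper bound. It is proved in Appendix~\ref{app:upper}.

\begin{theorem}[Upper bound for arbitrary covariates]\label{t:upper}
For each $\varepsilon\in(0,1/2)$ there is $C=C(\varepsilon)$ with the following property. For all $p,N\ge1$, $K\ge0$, $t\ge1$, and every distribution in $\cP(p,K,\varepsilon)$, with probability at least $1-2e^{-t}$,
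\begin{align*}
\sup_\tau\err_\tau(\hat q_\tau)&\le C^{K+1}\sqrt{\frac{p+t}{N}}+\frac{e^{C(T+t)}}{N},\\
\sup_\tau\err_\tau(\hat q^{\rm cap}_\tau)&\le C^{K+1}\sqrt{\frac{p+t}{N}}.
\end{align*}
The same bounds hold if the model has a separate $p$-dimensional parameter at each visit.
\end{theorem}

Define the \emph{required sample size} of an estimator of the median as the smallest $n$ such that, for all $N\ge n$ and all distributions in $\cP(p,K,\varepsilon)$, its rank error is at most $1/4$ with probability at least $9/10$.

\begin{corollary}[Required sample size]\label{c:size}
Fix $0<\varepsilon\le1/4$. There are positive constants $c,C$, depending only on $\varepsilon$, for which the following hold.
\begin{enumerate}
\item[(i)] If $p\ge4$ and $T\ge C$, the required sample size of $\hat q_{1/2}$ lies between $e^{cT}$ and $e^{CT}$. That of $\tilde q_{1/2}$ is at most $C\varepsilon^{-(K+1)}$, and that of $\hat q^{\rm cap}_{1/2}$ is at most $pe^{C(K+1)}$.
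\item[(ii)] Let $p\ge4$ and $K$ depend on $N$. The rank error of $\hat q_{1/2}$ tends to zero in probability, uniformly over $\cP(p,K,\varepsilon)$, if $T\le c\log N$. It does not if $T\ge C\log N$.
\end{enumerate}
\end{corollary}

Theorems~\ref{t:efficiency} and~\ref{t:upper} also determine the error above this threshold. Fix $K$ and $\varepsilon\le1/4$, and let $p\ge C$ and $N\ge e^{Cp}$ for a sufficiently large $C=C(K,\varepsilon)$. The worst-case $90$th percentile of $\err_{1/2}(\hat q_{1/2})$ then has exact order $\sqrt{p/N}$. For the true weights it is $O(N^{-1/2})$.

\section{Construction of the examples}\label{s:examples}

\subsection{Common structure}

The construction uses integers $d\ge1$ and $h\le K$, with either $h=0$ or $h\ge2$. Put
\[
S=d(h+1),\qquad\text{and assume }S\le N^{1/4}.
\]
The parameter is $\theta=(\alpha,\beta,s,u)$, where $\alpha$ is the intercept and $u\in\mathbb R^d$. The coordinate $\beta$ is omitted if $K=0$. Each participant has a type, which is recorded at baseline. Table~\ref{tab:types} defines the features by giving the linear predictor $\theta^\top X_{k,i}$. The constants $\kappa,\lambda,\gamma,\eta$ are chosen in the Appendix.

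\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Type & Probability & Linear predictor\\
\hline
Overfitted & at most $d/N$ & see Sections~\ref{s:point} and~\ref{s:time}\\
High-leverage & $\lambda/N$ & $\alpha-\gamma Ss$\\
Anchor $j$, for $j=1,\dots,d$ & $N^{-1/2}/d$ each & $\alpha+\eta u_j$\\
Ordinary & the remainder & $\alpha+\kappa Zs$ at $k=0$;\quad $\alpha+\beta$ at $k\ge1$\\
\hline
\end{tabular}
\caption{Types of participants and their features.}\label{tab:types}
\end{table}

Ordinary participants survive. Their baseline covariate $Z$ is a uniform random sign. Whatever their treatment, their outcome is uniform on $[0,1/2]$ if $Z=-1$ and on $(1/2,1]$ if $Z=1$. All other participants die before the outcome is measured. High-leverage participants and anchors die just after the baseline visit. The anchors serve only to ensure that the maximum likelihood estimator exists.

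Treatments are assigned by independent coin tosses. The probability of treatment is $1/4$, except at visits $k\ge1$ of ordinary participants, where it is
\[
\rho=1-\max\{\varepsilon,1/(4K)\}\in[3/4,1-\varepsilon].
\]
Thus the model is correct, with $\alpha^*=-\log3$, $\sigma(\alpha^*+\beta^*)=\rho$, $s^*=0$ and $u^*=0$. We read $\rho^K$ as $1$ when $K=0$. Since $s^*=0$ and $u^*=0$, all features can be rescaled to lie in $[-1,1]$ without changing $\theta^*$ or the fitted probabilities.

The overfitted participants will contribute at least a constant times $S$ to the score for $s$ unless $\hat s>1/2$. Everyone else opposes this with only a small multiple of $S$, so $\hat s>1/2$. In Theorem~\ref{t:collapse}, a treated high-leverage participant then has weight at least $e^{\gamma S/2}$. In Theorem~\ref{t:efficiency}, the same bias tilts the weights of ordinary participants by an amount of order at least $\kappa\asymp\sqrt{S/N}$.

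\subsection{Point treatment setting}\label{s:point}

Here $h=0$, and overfitted participants die just after the baseline visit. Each belongs to one of $d$ cells and is of one of two kinds. Every combination of cell and kind has probability $\mu/N$, for a small constant $\mu\le1/10$. In cell $j$ the linear predictors are
\[
\alpha+s+u_j/20\quad\text{(first kind)},\qquad\qquad\alpha+u_j\quad\text{(second kind)}.
\]
We use this design when $K\le1$.

\subsection{Time-varying setting}\label{s:time}

Here $h\ge2$. A participant is overfitted with probability $2d/(3N)$, and then has a baseline covariate $U$ that is uniform on $[-1,1]^d$. The baseline linear predictor is $\alpha$. Those treated at baseline die just afterwards. The others, called \emph{active}, attend visits $1,\dots,h$ and then die. Their linear predictor at visit $k$ is
\begin{equation}\label{e:history}
z_k=\alpha+3^k\Big(U^\top u-s\sum_{j=1}^{k-1}3^{-j}\xi_j\Big),\qquad1\le k\le h.
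\end{equation}
The features use only earlier treatments. When $s>0$, however, the single number $U^\top u$ can encode the participant's entire treatment sequence. This is why each parameter can overfit all $h$ visits.

\medskip
In both designs, an adherent participant has true weight $4$ or $4\rho^{-K}$, and both are at most $W$. The probability of death is at most $N^{-1/2}+(\lambda+d)/N$. For fixed $\lambda$ and large $N$, the distribution is therefore benign and belongs to $\cP(d+3,K,\varepsilon)$.

\section{Discussion}\label{s:discussion}

Correct specification and positivity control the true weights, but they control maximum likelihood weights only up to a factor exponential in $p(K+1)$. The consistency theorem of \citet{xiang} can be made uniform while $p(K+1)$ is at most a small multiple of $\log N$. For $p\ge4$ and fixed $\varepsilon\le1/4$, this range cannot be enlarged by more than a constant factor.

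The examples are adversarial. They contain rare covariate patterns of very high leverage, which the conditions of \citet{su} exclude, and the features in \eqref{e:history} vary over an exponential range. They are not evidence against the analysis of statins in \citet{xiang}. They show that a guarantee at a sample size polynomial in $p$ needs a further condition on the covariates or a change to the estimator. Truncating weights is an established practice \citep{cole}, and Theorem~\ref{t:upper} shows that it is sufficient when a positivity bound is known.

We have not optimized the constants, and they are too large to guide a particular study. The best constant in the exponent, its dependence on $\varepsilon$, and lower bounds for $p\le3$ are not determined here.

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{t:collapse}: failure of the fitted weights}\label{app:collapse}

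Put $\delta_0=\min\{\delta,1/20\}/6$ and $d_0=\lceil8/\delta_0\rceil$. In this subsection and the next, ``large'' means larger than a constant depending only on $\delta$. Terms $o(1)$ tend to zero as $N\to\infty$ with $\delta$ fixed, uniformly in the other quantities.

Write $r_{k,i}=A_{k,i}-\sigma(\theta^\top X_{k,i})$ for the residual at $\theta$. It has the sign of $\xi_{k,i}$. Let $X^s_{k,i}$ and $X^u_{k,i}$ be the features that multiply $s$ and $u$. The contributions of the overfitted participants to the score are
\[
G_s(\theta)=\sum r_{k,i}X^s_{k,i},\qquad G_u(\theta)=\sum r_{k,i}X^u_{k,i},
\]
with both sums over their visits. The proof uses two lemmas.

\begin{lemma}\label{l:overfit}
There is $c_1=c_1(\delta)\in(0,1)$ with the following property. Let $\mu=\delta_0/3200$, let $S\le N^{1/4}$ be large, and suppose that $d=1$ or $d\ge d_0$. For some nonrandom $\zeta>0$, the implication
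\begin{equation}\label{e:implication}
-1.2\le\alpha\le-1,\quad s\le\tfrac12,\quad\|G_u(\theta)\|_\infty\le\zeta
\qquad\Longrightarrow\qquad G_s(\theta)\ge c_1S
\end{equation}
holds simultaneously for all $\theta$, with probability at least $0.3-2\delta_0$ if $d=1$ and at least $1-2\delta_0$ if $d\ge d_0$.
\end{lemma}

\noindent\textit{Proof of Lemma~\ref{l:overfit} for the point treatment design:}
Here $d=S$ is large. Take $\zeta=1/(80d)$, and let $\theta$ satisfy the left side of \eqref{e:implication}. In cell $j$, let $R_1$ and $R_2$ be the sums of the residuals of the first and second kind. The cell contributes $R_1$ to $G_s$, and
\[
|R_1/20+R_2|\le\zeta.
\]
If one kind is absent, then $R_1\ge-20\zeta$. The same holds if the cell has one participant of each kind and their treatments agree, since $R_1$ and $R_2$ then have the same sign.

Suppose the cell has one participant of each kind, with treatments $(1,0)$. Then
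\[
\sigma(\alpha+u_j)=-R_2\le1/20+\zeta<\sigma(-1.2),
\]
so $u_j<0$. As $\alpha+s\le-1/2$, we get $R_1\ge1-\sigma(-1/2)>0.6$.

If instead the treatments are $(0,1)$, then $R_1\ge-1/2$. Otherwise $R_2\ge1/40-\zeta\ge1/80$, which gives $\alpha+u_j\le\log79$ and $u_j<5.6$. The first linear predictor is then below $-0.5+0.28<0$, so $R_1>-1/2$, a contradiction.

Let $n_{10}$ and $n_{01}$ count the cells of these last two sorts. Let $n_3$ count the participants in cells of size at least three. Since every residual is at least $-1$,
\[
G_s\ge0.6\,n_{10}-0.5\,n_{01}-n_3-1/4.
\]
Both $n_{10}$ and $n_{01}$ have mean
\[
\bar n=\frac{3d}{16}N(N-1)\Big(\frac\mu N\Big)^2\Big(1-\frac{2\mu}N\Big)^{N-2}\ge\frac{d\mu^2}8.
\]
Resampling one participant changes either count by at most $2$, and only if the old or the new participant is overfitted. The Efron--Stein inequality therefore bounds each variance by $8\mu d$. For large $d$, both counts are within $\bar n/100$ of $\bar n$ with probability at least $1-\delta_0$. Also,
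\[
En_3\le2\mu d\binom{N-1}2(2\mu/N)^2\le4\mu^3d\le32\mu\bar n,
\]
so $P(n_3>\bar n/100)\le\delta_0$. Outside these two exceptional events, $G_s\ge0.079\,\bar n-1/4\ge\mu^2S/160$.
\hfill$\square$

\medskip
\noindent\textit{Proof of Lemma~\ref{l:overfit} for the time-varying design:}
The number $n$ of active participants is binomial with parameters $N$ and $d/(2N)$. If $d=1$, then $P(n=1)\ge e^{-1/2}/2>0.3$. If $d\ge d_0$, Chebyshev's inequality gives $P(d/4\le n\le d)\ge1-8/d\ge1-\delta_0$. Condition on a value of $n$ in $[d/4,d]$.

The vectors $U_i$ of the active participants are almost surely linearly independent. Let $v$ be the solution of least Euclidean norm of
\[
U_i^\top v=\sum_{j=1}^h3^{-j}\xi_{j,i}\qquad\text{for all active }i.
\]
Choose $\zeta>0$ so that $P(\zeta\|v\|_1>1\mid n)\le\delta_0/2$ for each of the finitely many values of $n$. By \eqref{e:history}, for $1\le k\le h$,
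\[
X^s_{k,i}+v^\top X^u_{k,i}=\sum_{j=k}^h3^{k-j}\xi_{j,i}.
\]
This number has the sign of $\xi_{k,i}$ and absolute value at least $1/2$. Baseline visits do not contribute to $G_s$ or $G_u$. Hence, if $\zeta\|v\|_1\le1$ and $\|G_u\|_\infty\le\zeta$,
\begin{equation}\label{e:residuals}
G_s\ge G_s+v^\top G_u-1\ge\frac12\sum_{i\text{ active}}\sum_{k=1}^h|r_{k,i}|-1.
\end{equation}

Now suppose that an active participant has treatments $(1,0)$ at visits $k\ge1$ and $k+1$. Equation~\eqref{e:history} gives $z_{k+1}-\alpha=3(z_k-\alpha-s)$, so
\[
s=z_k-z_{k+1}/3-2\alpha/3.
\]
If both residuals were below $1/2$ in absolute value, then $z_k>0>z_{k+1}$, and $\alpha\le-1$ would give $s>2/3$. Under the left side of \eqref{e:implication}, such a pair of visits therefore contributes at least $1/2$ to the double sum in \eqref{e:residuals}.

There are $n\lfloor h/2\rfloor\ge S/16$ disjoint pairs of visits of the form $(1,2),(3,4),\dots$. They independently have treatments $(1,0)$ with probability $3/16$. For large $S$, at least $S/128$ of them do so, with probability at least $1-\delta_0/2$. Then $G_s\ge S/512-1\ge S/1024$. The constant $c_1=\min\{\mu^2/160,1/1024\}$ covers both designs.
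\hfill$\square$

\medskip
The distribution of the overfitted participants' data does not involve $\eta$, $\kappa$, $\lambda$ or $\gamma$. We may therefore set $\eta=\zeta/N$ from now on.

\begin{lemma}\label{l:fit}
Suppose that either (a) $\kappa=0$, $\gamma>0$ and $\lambda=4\log(2/\delta_0)$, or (b) $\lambda=0$ and $\kappa>0$. Outside an event of probability $\delta_0+o(1)$ in case (a), or $o(1)$ in case (b), the likelihood has a unique maximizer, and
\[
\hat\alpha,\ \hat\alpha\pm\kappa\hat s\in[-1.2,-1],\qquad\|G_u(\hat\theta)\|_\infty\le\zeta.
\]
In case (a), outside the same event, some high-leverage participant is treated.
\end{lemma}

\noindent\textit{Proof of Lemma~\ref{l:fit}:}
If a feature vector $x$ occurs with both treatments, the likelihood contains the sum $\log\sigma(\theta^\top x)+\log\sigma(-\theta^\top x)$. This is strictly concave in $\theta^\top x$ and at most $-|\theta^\top x|$. All other terms are concave and nonpositive. So there is a unique maximizer whenever such vectors $x$ span the parameter space.

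The ordinary and anchor feature vectors, together with the high-leverage vector in case (a), span that space. Each ordinary vector occurs with both treatments with probability $1-o(1)$; for later visits this uses $1-\rho^K\ge1-e^{-1/4}$. For the anchors, the failure probability is at most $2d\exp\{-N^{1/2}/(4d)\}=o(1)$. For the high-leverage vector it is at most $2e^{-\lambda/4}=\delta_0$.

Only overfitted participants and anchors enter the score equation for $u$. Hence $\|G_u(\hat\theta)\|_\infty\le N\eta=\zeta$.

The expected number of visits of non-ordinary participants is at most $N^{1/2}+\lambda+S$. With probability $1-o(1)$ there are at most $N^{3/4}$ of them. Let $n_\pm$ count the ordinary participants with $Z=\pm1$, and let $f_\pm$ be the fractions treated at baseline. Then $n_\pm/N\to1/2$ and $f_\pm\to1/4$ in probability.

Compare $\hat\theta$ with the point $(\alpha^*,\hat\alpha+\hat\beta-\alpha^*,0,0)$. The later visits of ordinary participants contribute equally at the two points. Each non-ordinary visit gains at most $\log4$ at $\hat\theta$. Writing $\operatorname{kl}$ for the Bernoulli Kullback--Leibler divergence, we obtain
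\[
\sum_\pm n_\pm\operatorname{kl}\big(f_\pm,\sigma(\hat\alpha\pm\kappa\hat s)\big)
\le\sum_\pm n_\pm\operatorname{kl}(f_\pm,1/4)+N^{3/4}\log4=o_P(N).
\]
By Pinsker's inequality, both $\hat\alpha\pm\kappa\hat s$ converge in probability to $-\log3\in(-1.2,-1)$. So does their average $\hat\alpha$.
\hfill$\square$

\medskip
\noindent\textit{Proof of Theorem~\ref{t:collapse}:}
Let $n_0=\lfloor N^{1/10}\rfloor$, and choose
\begin{equation}\label{e:choice}
d=\begin{cases}\min\{p-3,n_0\}&\text{if }p\ge d_0+3,\\1&\text{otherwise,}\end{cases}
\qquad
h=\begin{cases}\min\{K,n_0\}&\text{if }K\ge2,\\0&\text{otherwise.}\end{cases}
\end{equation}
Then $d+3\le p$. For large $N$, we have $d\ge d_0$ in the first case, and
\[
\min\{T/(2d_0+6),\,n_0\}\le S\le n_0(n_0+1)\le N^{1/4}.
\]
Use case (a) of Lemma~\ref{l:fit} with $\gamma=c_1\delta_0/(2\lambda)$. If the constant $C$ in the theorem is large, then $S$ is large and $S\ge(6/\gamma)\log N$.

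With probability at least $1-\delta_0$, there are at most $\lambda/\delta_0$ high-leverage participants. Work on this event and those of the two lemmas. The score equation for $s$ gives
\[
G_s(\hat\theta)=\gamma S\sum_{i\text{ high-leverage}}r_{0,i}\le\gamma S\lambda/\delta_0=c_1S/2.
\]
By \eqref{e:implication}, $\hat s>1/2$. A treated high-leverage participant, who dies, therefore has weight
\[
1+\exp(-\hat\alpha+\gamma S\hat s)\ge e^{\gamma S/2}\ge N^3.
\]

We next bound the weights of the survivors, who are the ordinary participants. An adherent survivor has $\hat w_i=1/\{\sigma(\hat\alpha)\hat\rho^K\}$. Here $\hat\rho$ is the fraction of later ordinary visits with treatment, and this factor is absent if $K=0$. For $K\ge1$ there are two cases.

If $K(1-\rho)>\sqrt N$, the probability that any survivor is adherent is at most $Ne^{-\sqrt N}=o(1)$. Otherwise, given that there are at least $N/2$ ordinary participants, Chebyshev's inequality gives
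\[
P\big(|\hat\rho-\rho|>1/(4K)\big)\le32K(1-\rho)/N=o(1).
\]
On the complementary event, $(\hat\rho/\rho)^K\ge\{1-1/(3K)\}^K\ge2/3$. Since $\sigma(\hat\alpha)>0.23$, in every case $\hat w_i\le2w_i$ for all survivors, outside a further event of probability $o(1)$. As $Ew_i=1$, Markov's inequality bounds their total fitted weight by $N^2$, again up to probability $o(1)$.

Those who died thus carry at least a fraction $1-1/N$ of the total weight, so $\hat q_\tau=-1$ for all $\tau\le1-1/N$. For large $N$, the events used have joint probability at least $0.3-6\delta_0\ge1/4$. If $p\ge d_0+3$, their joint probability is at least $1-6\delta_0\ge1-\delta$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{t:efficiency}: loss of efficiency}\label{app:efficiency}

Choose $d$ and $h$ by \eqref{e:choice} with $n_0=\infty$. Then $T/(2d_0+6)\le S\le T\le N^{1/4}$. If $C$ is large, so are $S$, $S/W$ and $N$. Use case (b) of Lemma~\ref{l:fit} with
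\[
\kappa=\sqrt{c_1S/N}\le1,
\]
and work on the events of the two lemmas. Sums over $i$ in this proof are over ordinary participants.

The sums $\sum Z_i$ and $\sum Z_iA_{0,i}$ have mean zero and variance at most $N$. With probability at least $1-2\delta_0$, both are at most $\sqrt{N/\delta_0}$ in absolute value. The function $s\mapsto Z\sigma(\alpha+\kappa Zs)$ is increasing, with slope at most $\kappa/4$. If $\hat s\le1/2$, the score equation for $s$ would therefore give
\begin{align*}
G_s(\hat\theta)&=\kappa\sum Z_i\{\sigma(\hat\alpha+\kappa Z_i\hat s)-A_{0,i}\}\\
&\le2\kappa\sqrt{N/\delta_0}+N\kappa^2/8
=2\sqrt{c_1S/\delta_0}+c_1S/8<c_1S.
\end{align*}
This contradicts \eqref{e:implication}, so $\hat s>1/2$.

The fitted weights of adherent survivors take two values. The value for $Z=1$ divided by the value for $Z=-1$ is
\[
\frac{\sigma(\hat\alpha-\kappa\hat s)}{\sigma(\hat\alpha+\kappa\hat s)}\le e^{-\kappa\hat s}\le e^{-\kappa/2}\le1-\kappa/3.
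\]
The first inequality holds because both arguments are negative, and $(\log\sigma)'\ge1/2$ on the negative axis.

The number of adherent survivors is binomial with mean at least $N/(2W)\ge N^{3/4}/2$. It is at least $N/(4W)$ with probability $1-o(1)$. Given this number, their outcomes are independent and uniform. Let $F_0$ be their unweighted empirical distribution function, and put $y_0=1/2-\kappa/32$. By Chebyshev's inequality, outside an event of probability at most $2\cdot10^4W/(c_1S)\le\delta_0$,
\[
|F_0(y)-y|\le\kappa/100\qquad\text{for }y=y_0\text{ and }y=1/2.
\]
Their weighted distribution function at $y_0$ is then at least
\[
\frac{F_0(y_0)}{1-(\kappa/3)\{1-F_0(1/2)\}}\ge\Big(\frac12-\frac\kappa{24}\Big)\Big(1+\frac\kappa8\Big)>\frac12.
\]
Including those who died can only increase this value, so $\hat q_{1/2}\le y_0$. For large $S$,
\[
F(y_0)\le y_0+2N^{-1/2}\le1/2-\kappa/64.
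\]
The rank error is thus at least $\kappa/64\ge c\sqrt{T/N}$. The events used have joint probability at least $0.3-6\delta_0\ge1/4$, and at least $1-6\delta_0\ge1-\delta$ if $p\ge d_0+3$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{t:upper}: upper bound for arbitrary covariates}\label{app:upper}

We bound the fitted weights by controlling how much the likelihood can be overfitted. For arbitrary fixed designs and parameters, \citet{chardon} bound the log-likelihood ratio at the order $p\log(eN/p)$. Our bound on the weights exponentiates such a quantity, so we need a version without the logarithm. Positivity makes this possible. The proof applies a uniform law of large numbers to block sums, an idea from median-of-means estimation \citep{lugosi}.

We use the following form of the Vapnik--Chervonenkis inequality. If $V_1,\dots,V_m$ are independent random vectors in $\mathbb R^p$, then with probability at least $1-e^{-x}$,
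\begin{equation}\label{e:vc}
\sup_{v\in\mathbb R^p,\ y\in\mathbb R}\Big|\frac1m\sum_{j=1}^m\big[\one\{v^\top V_j\le y\}-P(v^\top V_j\le y)\big]\Big|\le C_0\sqrt{\frac{p+x}m},
\end{equation}
where $C_0$ is universal. The standard proof, by symmetrization, chaining and bounded differences \citep[Chapters 6 and 13]{blm}, does not require identical distributions.

Put $\omega=1/\lceil2/\varepsilon\rceil\le\varepsilon/2$. For $0<a<1$, define
\[
\phi_a(b)=-\log\big\{a+(1-a)e^{-b/(1-a)}\big\},\qquad\psi(g)=\min\{g^2,|g|\}.
\]
All constants in this subsection depend only on $\varepsilon$.

\begin{lemma}\label{l:blocks}
Fix $x_1,\dots,x_n\in\mathbb R^p$, and let $A_i$ be independent Bernoulli variables with means $\pi_i\in[\varepsilon,1-\varepsilon]$. Put
\[
\Lambda=\sup_{v\in\mathbb R^p}\sum_{i=1}^n\phi_\omega\big((A_i-\pi_i)v^\top x_i\big).
\]
There is $C_1$ such that $P\{\Lambda>C_1(p+t)\}\le e^{-t}$ for all $t\ge0$.
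\end{lemma}

\noindent\textit{Proof of Lemma~\ref{l:blocks}:}
Set $c_0=\varepsilon/32$, $R=1/(\omega c_0^4)$ and $\nu=\omega/(4R)$. Let $m$ be the smallest multiple of $1/\omega$ with $C_0\sqrt{(p+t+\log2)/m}\le\nu$. Then $m\le C(p+t)$. Independently of the data, give the observations independent uniform labels $J_i\in\{1,\dots,m\}$. Put
\[
V_j=\sum_{i:J_i=j}(A_i-\pi_i)x_i.
\]
Let $\mathcal E$ be the event that, for every $v$, the $(1-\omega)m$ smallest of the numbers $v^\top V_j$ have a nonpositive sum. Steps 1 and 2 condition on the labels and show that $P(\mathcal E)\ge1-e^{-t}/2$.

\smallskip
\textit{Step 1: one block.} Let $B=v^\top V_j$, which has mean zero, and write $\varsigma^2$ for its variance. Each summand of $B$ has fourth moment at most $2/\varepsilon$ times its squared variance. As $2/\varepsilon\ge3$, also $EB^4\le(2/\varepsilon)\varsigma^4$. H\"older's inequality gives $EB_-=E|B|/2\ge\varsigma\sqrt{\varepsilon/8}$, where $B_-=\max\{-B,0\}$. The Paley--Zygmund inequality then gives
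\[
P(B\le-c_0\varsigma)\ge c_0.
\]
For $y>0$, let $f_y(z)=\max\{-Ry,\min\{z,y\}\}$. We claim that
\begin{equation}\label{e:clip}
Ef_y(B)\le\omega y/4.
\end{equation}
If $\varsigma\ge y/c_0^2$, then $f_y(B)\le-y/c_0$ with probability at least $c_0$, and $f_y(B)\le y$ always. Its mean is therefore nonpositive. If $\varsigma<y/c_0^2$, use $f_y(z)\le z+z^2/(4Ry)$ to obtain $Ef_y(B)\le y/(4Rc_0^4)=\omega y/4$.

\smallskip
\textit{Step 2: all blocks.} With probability at least $1-e^{-t}/2$, the left side of \eqref{e:vc} is at most $\nu$. On this event fix any $v$. Let $Q_m$ be the empirical quantile function of the numbers $v^\top V_j$, and let $Q$ be the quantile function of the average of their distributions. Then $Q_m(x)\le Q(x+\nu)$ for $0<x<1-\nu$. The sum in the definition of $\mathcal E$, divided by $m$, is
\[
\int_0^{1-\omega}Q_m(x)\,dx\le\int_\nu^{1-\omega+\nu}Q(x)\,dx.
\]
Put $y=Q(1-\omega+\nu)$. If $y\le0$, the right side is nonpositive. If $y>0$, then $Q\le f_y(Q)$ on its range of integration. Moreover, $f_y(Q)\ge-Ry$ below that range, and $f_y(Q)=y$ above it. By \eqref{e:clip}, the right side is at most
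\[
\int_0^1f_y(Q(x))\,dx+\nu Ry-(\omega-\nu)y\le(\omega/4+\omega/4-\omega+\nu)y\le0.
\]
Thus $\mathcal E$ holds.

\smallskip
\textit{Step 3: averaging over the labels.} By Markov's inequality, with probability at least $1-e^{-t}$ the data $A=(A_1,\dots,A_n)$ satisfy $P(\mathcal E\mid A)\ge1/2$. Fix such data and any $v$. Let $I$ be an independent uniform subset of $\{1,\dots,m\}$ of size $(1-\omega)m$. Given $I$, the indicators $\one\{J_i\in I\}$ are independent with mean $1-\omega$. Hence
\[
\exp\Big\{-\sum_i\phi_\omega\big((A_i-\pi_i)v^\top x_i\big)\Big\}
=E\Big[\exp\Big\{-\frac1{1-\omega}\sum_{j\in I}v^\top V_j\Big\}\,\Big|\,A\Big]\ge\frac12\,2^{-m}.
\]
The inequality holds because, on $\mathcal E$, at least one of the at most $2^m$ choices of $I$ has a nonpositive sum. Therefore $\Lambda\le(m+1)\log2$.
\hfill$\square$

\begin{lemma}\label{l:gap}
There is $c_2>0$ such that $\phi_\omega(b)-\phi_a(b)\ge c_2\psi(\phi_a(b))$ for all $a\in[\varepsilon,1-\varepsilon]$ and all $b\in\mathbb R$.
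\end{lemma}

\noindent\textit{Proof of Lemma~\ref{l:gap}:}
Both sides vanish at $b=0$. For $b\ne0$, put $x=b/(1-a)$. The derivative of $e^{-\phi_a(b)}$ in $a$ is $1-(1+x)e^{-x}>0$, so $\phi_\omega(b)>\phi_a(b)$. Uniformly over $a\in[\omega,1-\varepsilon]$,
\[
\phi_a(b)=\begin{cases}
b-\dfrac{a}{2(1-a)}\,b^2+O(|b|^3),&b\to0,\\[6pt]
\log(1/a)+o(1),&b\to\infty,\\[2pt]
b/(1-a)+O(1),&b\to-\infty.
\end{cases}
\]
For $a\ge\varepsilon\ge2\omega$, the ratio $\{\phi_\omega(b)-\phi_a(b)\}/\psi(\phi_a(b))$ is therefore bounded away from zero in all three limits. On the remaining compact set of pairs $(a,b)$ it is continuous and positive.
\hfill$\square$

\medskip
\noindent\textit{Proof of Theorem~\ref{t:upper} and of \eqref{e:true}:}
For each visit attended, let $a_{k,i}$ be the true conditional probability of the treatment received, and put
\[
b_{k,i}=(A_{k,i}-\pi_{k,i})(\hat\theta-\theta^*)^\top X_{k,i},\qquad
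g_{k,i}=\log\frac{\sigma(\xi_{k,i}\hat\theta^\top X_{k,i})}{\sigma(\xi_{k,i}\theta^{*\top}X_{k,i})}.
\]
We have $A_{k,i}-\pi_{k,i}=\xi_{k,i}(1-a_{k,i})$. Also, $\sigma(z+x)/\sigma(z)=1/\{a+(1-a)e^{-x}\}$ when $a=\sigma(z)$. These identities give $g_{k,i}=\phi_{a_{k,i}}(b_{k,i})$. The definition of $\hat\theta$ gives $\sum_{k,i}g_{k,i}\ge-1$.

Let $\Lambda_k$ be the supremum in Lemma~\ref{l:blocks} for the participants alive at visit $k$. By Lemma~\ref{l:gap},
\[
c_2\sum_{k,i}\psi(g_{k,i})\le1+\sum_{k=0}^K\Lambda_k.
\]
Each supremum is taken separately, so this inequality also holds with separate parameters at each visit.

Condition on the histories of all participants just before treatment at visit $k$. Lemma~\ref{l:blocks} then applies, and it bounds the conditional mean of $e^{\Lambda_k/(2C_1)}$ by $2e^{p/2}\le e^{2p}$. Iterated conditioning and Markov's inequality give $\sum_k\Lambda_k\le4C_1(T+t)$ with probability at least $1-e^{-t}$. On this event, for a constant $C_2\ge1$,
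\[
\sum_iH_i\le H:=C_2(T+t),\qquad\text{where }H_i=\sum_k\psi(g_{k,i}).
\]

For an adherent participant, $\log(\hat w_i/w_i)=-\sum_kg_{k,i}$. Since $|g|\le\sqrt{\psi(g)}+\psi(g)$,
\[
|\log(\hat w_i/w_i)|\le\sqrt{(K+1)H_i}+H_i.
\]
Put $W_0=\varepsilon^{-(K+1)}$. If $H_i\le1/(K+1)$, the right side is at most $2\sqrt{(K+1)H_i}\le2$, and so $|\hat w_i-w_i|\le8W_0\sqrt{(K+1)H_i}$. There are at most $(K+1)H$ other participants, and each has $|\hat w_i-w_i|\le W_0e^{2H}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:l1}
\frac1N\sum_i|\hat w_i-w_i|\le8W_0\sqrt{\frac{(K+1)H}N}+\frac{(K+1)HW_0\,e^{2H}}N.
\end{equation}
A capped weight differs from $w_i$ by at most $\min\{|\hat w_i-w_i|,W_0\}$. For capped weights, \eqref{e:l1} therefore holds without the factor $e^{2H}$.

We now pass from weights to quantiles. For nonnegative weights $w'_i$, define
\[
\Delta(w')=\sup_y\Big|\frac1N\sum_iw'_i\one\{\tilde Y_i\le y\}-F(y)\Big|.
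\]
The average weight is within $\Delta(w')$ of $1$. The normalized weighted distribution function is thus within $2\Delta(w')$ of $F$, and every weighted quantile has rank error at most $2\Delta(w')$. This remains true when all weights vanish, since then $\Delta(w')=1$.

Assumptions~\ref{a:1} and~\ref{a:2} give the IPTW identity $E[w_i\one\{\tilde Y_i\le y\}]=F(y)$ for all $y$ \citep[see][proof of Theorem 1]{xiang}. In particular, $Ew_i=1$. Symmetrize, order the outcomes, and apply Doob's $L^2$ maximal inequality to the resulting partial sums. This gives
\[
E\Delta(w)\le4\sqrt{Ew_1^2/N}\le4\sqrt{w_{\max}/N},
\]
which proves \eqref{e:true}. By the bounded differences inequality, with probability at least $1-e^{-t}$,
\[
\Delta(w)\le4\sqrt{W_0/N}+W_0\sqrt{t/(2N)}.
\]

Finally, $\Delta(\hat w)\le\Delta(w)+N^{-1}\sum_i|\hat w_i-w_i|$, and $(K+1)H\le C_2(K+1)^2(p+t)$. Together with \eqref{e:l1}, these give the first bound of the theorem. For capped weights, the last term of \eqref{e:l1} becomes at most $C^{K+1}(p+t)/N$. It is absorbed by the square root term when $p+t\le N$. When $p+t>N$, the second bound is trivial.
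\hfill$\square$

\subsection{Proof of Corollary~\ref{c:size}: required sample size}

The upper bounds in (i) follow from Theorem~\ref{t:upper} with $t=3$, since $2e^{-3}<1/10$, and from \eqref{e:true} with Markov's inequality.

For the lower bound, let $C_*$ be the constant of Theorem~\ref{t:collapse} for $\delta=1/2$, and take $N=\lfloor e^{T/C_*}\rfloor$. If $T$ is large, that theorem applies. With probability at least $1/4$ the estimated median is death, and its rank error is at least $1/2-2N^{-1/2}>1/4$. The required sample size therefore exceeds $N$.

In (ii), the negative statement follows from Theorem~\ref{t:collapse} in the same way. If $T\le c\log N$, apply Theorem~\ref{t:upper} with $t=c\log N$. For sufficiently small $c=c(\varepsilon)$, both terms of the first bound tend to zero.
\hfill$\square$

\end{document}
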